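# Generalised Entropy, the Gambler's Fallacy and the Law of Small Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Landes and Williamson showed that an agent who minimises worst-case expected logarithmic loss maximises a generalised entropy, which depends on a weighting of partitions. We ask what such an agent believes about $n$ tosses of a coin when her evidence says only that each toss has chance $p\in(1/2,1)$ of heads. For every inclusive, symmetric weighting, her beliefs exhibit the gambler's fallacy: conditioning on a head always lowers the probability that the next toss is a head. For all these weightings we determine the standard deviation she assigns to the number of heads, up to constants depending only on $p$. Under proposition entropy it stays bounded as $n$ grows.

We then show that refined weightings keep an agent close to standard maximum entropy. For any closed convex set of calibrated functions on $n$ variables and any refined weighting, the Kullback-Leibler divergence of the generalised maximiser from the standard one is at most $\log(n+1)$. This is sharp to leading order. For the coin, and weightings that are both symmetric and refined, the divergence is exponentially small.

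## §1 Introduction

An objective Bayesian adopts a probability function that fits her evidence and is otherwise equivocal. Landes and Williamson (2013) derive this policy from the aim of controlling worst-case expected loss. Their derivation leads to a family of measures of equivocation, the *$g$-entropies*, in which the entropies of the various partitions of the possible worlds are combined with weights $g$. They propose three conditions on $g$: that it be inclusive, symmetric and refined. They leave open whether weightings that fail the latter conditions should be admitted too.

Suppose the evidence says that each of $n$ tosses of a coin has chance $p$ of heads, and says nothing about how the tosses are related. The standard entropy maximiser treats the tosses as independent. The question of this paper is what a $g$-entropy maximiser believes instead. Does she expect runs to continue or to reverse? How far does she think the number of heads may stray from $np$?

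It is known that independence can fail. Landes and Williamson (2013, Proposition 68) give a numerical example on three variables for two particular weightings. For entropies of the form $\sum_\omega\phi(P(\omega))$, the appearance of correlations is a familiar objection to departing from Shannon's formula (Shore and Johnson, 1980; Pressé et al., 2013). A $g$-entropy is not in general of that form, since it has a term for every proposition. As far as we know, there are no general results on the sign or the size of the dependence it creates.

The dependence turns out to resemble two errors described in the psychology of judgement. The *gambler's fallacy* is the expectation that outcomes will reverse. *Belief in the law of small numbers* is excessive confidence that a sample frequency will match the chance (Tversky and Kahneman, 1971). Rabin (2002) models both by supposing that the agent thinks of outcomes as drawn without replacement. Here they follow from the minimisation of loss.

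In §2 we set out the framework. In §3 we find the sign of the dependence, and in §4 its size. In §5 we turn to arbitrary closed convex evidence and refined weightings. In §6 we discuss the consequences for the choice of $g$.

The main results are these.

- Theorem 4 shows that every inclusive, symmetric weighting produces the gambler's fallacy, for every $n\ge2$ and every $p\in(1/2,1)$.
- For the same weightings and fixed $p$, Theorem 10 gives the order of magnitude of $1+\tau$, where $\tau$ is the standard deviation of the number of heads. Theorem 11 says exactly when the agent's beliefs merge with independence as $n\to\infty$.
- Corollary 12 exhibits a phase transition. When the weighting sorts the states at random into $m$ cells, $\tau$ is bounded until $m$ exceeds, in order of magnitude, the number of sequences with $\lfloor np\rfloor$ heads. Proposition 13 gives the limiting beliefs below this threshold, including those of the proposition entropy maximiser.
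- Theorem 17 shows that, for closed convex evidence, the standard maximiser is within $\log(n+1)$ of the optimum for all refined weightings at once, both in divergence and in worst-case loss. It gives a stronger bound for symmetric refined weightings. Theorem 19 shows that the bounds on divergence are sharp to leading order.

## §2 Weightings and entropies

Let $\mathscr L=\{A_1,\dots,A_n\}$, with $n\ge2$. We identify its set of states $\Omega$ with $\{0,1\}^n$ and put $N=2^n$. Propositions are subsets of $\Omega$, and $\mathbb P$ is the set of probability functions. Logarithms are natural. We write $H$ for standard entropy, $d(P,Q)=\sum_\omega P(\omega)\log(P(\omega)/Q(\omega))$ for Kullback-Leibler divergence, and $\|P-Q\|$ for total variation distance.

A *weighting* $g$ assigns non-negative numbers, not all zero, to the partitions of $\Omega$. We disregard the empty proposition, which contributes nothing to the quantities below. Rescaling $g$ does not affect its maximisers, so we take the weights to sum to 1. Thus $g$ is the distribution of a random partition $\pi$. We use $\Pr$ and $\mathsf E$ for probability and expectation over $\pi$, and write $\pi(\omega)$ for the cell containing $\omega$.

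Put $\gamma(F)=\Pr(F\in\pi)$. The logarithmic *$g$-score* and the *$g$-entropy* are
$$S_g(P,B)=-\sum_F\gamma(F)P(F)\log B(F),\qquad H_g(P)=S_g(P,P).$$
Here $B$ is a normalised belief function. All we need about such functions is that they are non-negative and satisfy $\sum_{F\in\pi}B(F)\le1$ for every partition $\pi$.

A weighting is *inclusive* if $\gamma(F)>0$ for all non-empty $F$. It is *symmetric* if it is invariant under permutations of $\Omega$, in which case we write $\gamma(F)=\gamma_{|F|}$. It is *refined* if $g(\pi')\ge g(\pi)$ whenever $\pi'$ refines $\pi$. Landes and Williamson (2013, Theorem 24) prove that, for inclusive $g$ and non-empty closed convex $\mathbb E\subseteq\mathbb P$, the maximiser of $H_g$ on $\mathbb E$ is the unique minimiser of $\sup_{P\in\mathbb E}S_g(P,\cdot)$.

A weaker condition than inclusiveness will suffice for us.

**Definition 1** (*State-inclusive and non-standard weightings*). A weighting is *state-inclusive* if $\gamma(\{\omega\})>0$ for every state $\omega$. A symmetric, state-inclusive weighting is *non-standard* if $\gamma_l>0$ for some $2\le l\le N-1$.

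Inclusive weightings and refined weightings are state-inclusive, and inclusive symmetric weightings are non-standard. If a symmetric, state-inclusive weighting is not non-standard, then $H_g$ is a positive multiple of $H$.

For state-inclusive $g$, the function $H_g$ is strictly concave. It therefore has a unique maximiser $P_g$ on any non-empty closed convex $\mathbb E$. We write $P_\Omega$ for the maximiser of $H$. If $\mathbb E$ contains a function $Q$ that is positive on all states, then $P_g$ is positive too. Otherwise, passing to $(1-t)P_g+tQ$ would gain entropy of order $t\log(1/t)$ from the null propositions and lose only $O(t)$ from the rest.

**Example 2** (*Labelling weightings*). For $m\ge2$, give each state one of $m$ labels, independently and uniformly, and partition the states by label. The resulting weighting $g^m$ is inclusive and symmetric, with
$$\gamma_l=m^{1-l}(1-1/m)^{N-l}.$$
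For $m=2$ this does not depend on $l$, so $g^2$ gives *proposition entropy*, up to scale. As $m\to\infty$ we recover standard entropy.

*Partition entropy* comes from the uniform weighting $g_\Pi$. This is obtained by choosing $m\ge1$ at random with probability proportional to $m^N/m!$ (Stam, 1983). Indeed, a partition with $b$ cells then receives weight proportional to $\sum_{m\ge b}1/(m-b)!=e$.

## §3 The gambler's fallacy

In this section we show that symmetry fixes the direction in which a $g$-entropy maximiser departs from independence.

### §3.1. Comparing three states

At a positive $P$ we have $\partial H_g/\partial P(\omega)=-1-G(\omega)$, where
$$G(\omega)=\sum_{F\ni\omega}\gamma(F)\log P(F).$$
If the evidence fixes the probabilities of certain propositions and $P_g$ is positive, then at $P_g$ the function $G$ is a constant plus a linear combination of the indicators of those propositions. For standard entropy, $G=\log P$. In general, the two are related as follows.

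**Lemma 3** (*Concavity*). *Let $g$ be symmetric and state-inclusive, and let $P$ be positive. Then $\log P(\omega)=\Phi(G(\omega))$ for a strictly increasing, concave function $\Phi$ on the finite set $G(\Omega)$. If $g$ is non-standard, $\Phi$ is strictly concave.*

**Proof:** For distinct states $\omega,\omega'$, the propositions containing both cancel, so
$$G(\omega)-G(\omega')=\sum_{S\subseteq\Omega\setminus\{\omega,\omega'\}}\gamma_{|S|+1}\log\frac{P(\omega)+P(S)}{P(\omega')+P(S)}.\tag{1}$$
Since $\gamma_1>0$, this has the sign of $P(\omega)-P(\omega')$. Hence $\Phi$ is well defined and strictly increasing.

Now take three distinct states, with probabilities $x_1,x_2,x_3$, and put $X=x_1+x_2+x_3$. Group the propositions according to their part $S$ outside these three states. The value of $G$ at the $i$th state is then $C+\Gamma(\log x_i)$, where $C$ does not depend on $i$ and
$$\Gamma(u)=\sum_S\Big[\gamma_{|S|+1}\log\big(e^u+P(S)\big)-\gamma_{|S|+2}\log\big(X+P(S)-e^u\big)\Big]\qquad(u<\log X).$$
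The second term arises because the two pairs containing the $i$th state are all three pairs less the one that omits it.

For $a\ge0$ the function $\log(e^u+a)$ is increasing and convex. For $a>0$ the function $-\log(a-e^u)$ is increasing and strictly convex on its domain. So $\Gamma$ is strictly increasing and convex. As $|S|+2$ ranges over $2,\dots,N-1$, it is strictly convex when $g$ is non-standard. Its inverse is therefore concave, or strictly concave, and this gives the required chord inequality for any three points of $G(\Omega)$. □

### §3.2. Repeated trials

Read $A_i$ as saying that the $i$th toss lands heads. Fix $p\in(1/2,1)$ and let
$$\mathbb E_{n,p}=\{P\in\mathbb P:P(A_i)=p\text{ for }i=1,\dots,n\}.$$
The case $p<1/2$ follows by exchanging heads and tails. Let $J(\omega)$ be the number of heads in $\omega$. The standard maximiser is $P_\Omega(\omega)=p^{J(\omega)}(1-p)^{n-J(\omega)}$.

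Let $g$ be symmetric and state-inclusive. Permuting the variables preserves $H_g$ and $\mathbb E_{n,p}$. By uniqueness, $P_g(\omega)=f_{J(\omega)}$ for some positive numbers $f_0,\dots,f_n$. The function $G$ is likewise invariant, so it is an affine function of $J$. Its slope is positive: otherwise $f_j$ would be non-increasing by Lemma 3, giving $p\le1/2$. Lemma 3 now shows that
$$r_j:=\log(f_{j+1}/f_j)\ \text{ is positive and non-increasing in } j,\tag{2}$$
and strictly decreasing if $g$ is non-standard.

**Theorem 4** (*Gambler's fallacy*). *Let $g$ be symmetric, state-inclusive and non-standard, and let $P_g$ be its maximiser on $\mathbb E_{n,p}$. For every $1\le t<n$ and every specification $\xi$ of the outcomes of the first $t-1$ tosses,*
$$P_g(A_{t+1}\mid \xi\wedge A_t)<P_g(A_{t+1}\mid \xi)<P_g(A_{t+1}\mid \xi\wedge\neg A_t).$$

**Proof:** Let $f^t_j$ be the probability of a given sequence of $t$ outcomes containing $j$ heads, and put $R^t_j=f^t_{j+1}/f^t_j$. We know that $R^n_j$ strictly decreases in $j$. Suppose that $R^{t+1}_j$ does. Since $f^t_j=f^{t+1}_j+f^{t+1}_{j+1}$, the ratio $R^t_j$ is a mediant, and
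$$R^{t+1}_j>R^t_j>R^{t+1}_{j+1}.$$
So $R^t_j$ strictly decreases in $j$ too. By downward induction this holds for all $t$.

The odds on $A_{t+1}$, given a sequence of $t$ outcomes with $j$ heads, are $R^{t+1}_j$. This shows that the first probability in the statement is less than the third. The second is a weighted average of these two, with positive weights. □

The passage from log-concavity to negative dependence is standard for exchangeable distributions (see Pemantle, 2000). The contribution of Lemma 3 is to show that every symmetric, state-inclusive weighting supplies the log-concavity.

The lemma also settles every non-degenerate instance of the Independence principle of Paris and Vencovská (1990).

**Proposition 5.** *Let $n=3$ and let $g$ be as in Theorem 4. Suppose the evidence is $P(A_1\wedge A_3)=x$, $P(A_2\wedge A_3)=y$ and $P(A_3)=z$, where $0<x,y<z<1$. Then*
$$P_g(A_1\wedge A_2\wedge A_3)-\frac{xy}{z}\quad\text{has the sign of}\quad-(2x-z)(2y-z).$$

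**Proof:** On the four states satisfying $A_3$ we have $G(\omega)=c+\lambda_1\omega_1+\lambda_2\omega_2$. Since $\Phi$ is strictly increasing, $\lambda_1$ has the sign of $2x-z$, and $\lambda_2$ that of $2y-z$. The difference in question has the sign of the log odds ratio on these four states, which is
$$\Phi(c+\lambda_1+\lambda_2)+\Phi(c)-\Phi(c+\lambda_1)-\Phi(c+\lambda_2).$$
By strict concavity, this has the sign of $-\lambda_1\lambda_2$. □

In the numerical example of Landes and Williamson, $(x,y,z)=(0.2,0.35,0.6)$. Both of their computed values exceed $xy/z$, as Proposition 5 requires.

Without symmetry, there is no such restriction on the direction of dependence.

**Proposition 6.** *If $0<P(\omega)<1/2$ for every state $\omega$, then $P$ maximises $H_g$ on $\mathbb P$ for some inclusive $g$.*

**Proof:** Start with $g_\Pi$, and add weight $c_\omega\ge0$ to the partition $\{\{\omega\},\Omega\setminus\{\omega\}\}$ for each $\omega$. Up to a term independent of $\omega$, this adds $c_\omega\log\big(P(\omega)/(1-P(\omega))\big)$ to $G(\omega)$. Each of these logarithms is negative, so the $c_\omega$ can be chosen to make $G$ constant. After normalising, $P$ is a critical point of the concave function $H_g$ on $\mathbb P$. □

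## §4 The law of small numbers

Throughout this section, $p\in(1/2,1)$ is fixed, $g$ is symmetric and state-inclusive, and the evidence is $\mathbb E_{n,p}$. Let $\tau$ be the standard deviation of $J$ under $P_g$. The tosses are independent or negatively correlated, by Theorem 4, so
$$\tau\le\sigma:=\sqrt{np(1-p)}.$$
We shall determine how much smaller than $\sigma$ it is.

Positive constants $c,C$ may change from line to line. Unless indicated otherwise, they and the constants implicit in $O(\cdot)$ and $\asymp$ depend only on $p$.

### §4.1. The width of a weighting

Fix two distinct states $\omega,\omega'$. Condition $\pi$ on putting them in different cells, and let $S=\pi(\omega)\setminus\{\omega\}$. Each subset of $\Omega\setminus\{\omega,\omega'\}$ then occurs as $S$ with probability proportional to $\gamma_{|S|+1}$. Put
$$\kappa=\frac{|S|}{N-2},\qquad\psi(x)=\mathsf E\,\frac{x}{x+\kappa}\quad(x>0).$$
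Roughly, $\psi(x)$ is the weight on cells that occupy less than a fraction $x$ of $\Omega$. Write
$$N_j=\binom nj,\qquad k=\lfloor np\rfloor,\qquad M=N_k,\qquad\theta=\log\frac p{1-p}>0.$$

**Definition 7** (*Width*). Let $\chi(u)=\log\psi(e^u/M)$ and $\Delta(w)=\chi(w)-\chi(-w)$. The *width* of $g$ at $p$ is
$$W=\max\{w\in[0,\sqrt n\,]:w\Delta(w)\le1\}.$$

The width is computed from the distribution of cell sizes, without maximising any entropy. It measures the range of scales around $1/M$ over which $\psi$ is nearly constant. Since $\psi(x)$ is non-decreasing and $\psi(x)/x$ is decreasing, $\Delta$ is non-decreasing and $0\le\Delta(w)\le2w$. In particular, $W\ge1/\sqrt2$.

### §4.2. Two lemmas

Let $q_j=N_jf_j$ be the probability of exactly $j$ heads. Put $u_j=\log(M/N_j)$ and $\theta_j=u_{j+1}-u_j=\log\frac{j+1}{n-j}$. Then
$$\log(q_{j+1}/q_j)=r_j-\theta_j,\tag{3}$$
so $q$ is log-concave by (2). For fixed $R$, large $n$ and $|j-k|\le R\sqrt n$, we have
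$$\theta_j=\theta+O\Big(\frac{1+|j-k|}n\Big),\qquad u_j=\theta(j-k)+O_R(1).\tag{4}$$

The first lemma compares two of the slopes $r_j$. It will be important that constants enter only through the arguments of $\chi$.

**Lemma 8** (*Comparison of slopes*). *For $0\le i,j\le n-2$,*
$$\log\frac{\min\{r_i,\theta+1\}}{r_j}\le\chi\big(u_{j+1}+\log4\big)-\chi\big(u_{i+1}+\log q_{i+1}-\theta-1\big).\tag{5}$$

**Proof:** Apply (1) to a state $\omega$ with $j+1$ heads and a state $\omega'$ with $j$ heads, and divide by $\sum_S\gamma_{|S|+1}$. Since $G$ is affine in $J$, there is a $\lambda>0$, independent of $j$, such that
$$\lambda=\mathsf E\log\frac{f_{j+1}+Z_j}{f_j+Z_j}=\int_{\log f_j}^{\log f_{j+1}}\mathsf E\,\frac{e^u}{e^u+Z_j}\,du,\qquad Z_j:=P_g(S).\tag{6}$$

Given $\kappa$, each state other than $\omega,\omega'$ lies in $S$ with probability $\kappa$. Hence $\mathsf E(Z_j\mid\kappa)\le\kappa$, and by Jensen's inequality the integrand is at least $\psi(e^u)$. Use this at the index $i$, keeping only the top part of the interval of integration, of length $\min\{r_i,\theta+1\}$. We obtain
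$$\lambda\ge\min\{r_i,\theta+1\}\,\psi(e^{-\theta-1}f_{i+1}).\tag{7}$$

For an upper bound, let $Y$ be the number of states in $S$ with $j+1$ heads. Then $Z_j\ge f_{j+1}Y$, so the integrand in (6) is at most $\mathsf E(1+Y)^{-1}$. Given $\kappa$, the variable $Y$ is hypergeometric with mean
$$y=\kappa(N_{j+1}-1)\ge\kappa N_{j+1}/2.$$
The expectation of a continuous convex function of a sample sum is no greater without replacement than with replacement (Hoeffding, 1963, Theorem 4). Thus $\mathsf E(t^Y\mid\kappa)\le e^{-(1-t)y}$ for $0<t\le1$. Integrating over $t$,
$$\mathsf E\Big(\frac1{1+Y}\Bigm|\kappa\Big)\le\frac{1-e^{-y}}y\le\frac1{1+y/2}\le\frac1{1+\kappa N_{j+1}/4}.$$
The middle inequality is equivalent to $\tanh(y/2)\le y/2$, and at $y=0$ the quotient is read as 1. Therefore
$$\lambda\le r_j\,\psi(4/N_{j+1}).\tag{8}$$
Combine (7) and (8), noting that $\log(Mf_{i+1})=u_{i+1}+\log q_{i+1}$. □

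The second lemma collects standard facts about log-concave distributions. We include a proof for completeness.

**Lemma 9.** *Let $q$ be a log-concave distribution on an interval of integers, with mean $\mu$, standard deviation $\tau$ and a mode $j^*$. Put $T=1+\tau$ and $q^*=q_{j^*}$. With absolute constants:*

*(i) $q^*\asymp1/T$ and $|j^*-\mu|\le CT$;*

*(ii) if $\tau\ge C$, then $q_j\ge c/\tau$ whenever $|j-\mu|\le c\tau$.*

**Proof:** Chebyshev's inequality gives $q^*\ge c/T$. Let $D=\lceil e/q^*\rceil$. By unimodality, $q_{j^*\pm D}\le1/D\le q^*/e$. Log-concavity then gives $q_j\le q^*e^{1-|j-j^*|/D}$ for all $j$. Hence
$$\tau^2+(\mu-j^*)^2=\sum_jq_j(j-j^*)^2\le Cq^*D^3\le C/(q^*)^2,$$
which proves (i).

For large $\tau$, part (i) shows that at least half the mass lies at distance at least $c\tau$ from $\mu$. Positive and negative deviations from the mean have equal expectations, so $\sum_{j>\mu}q_j(j-\mu)\ge4\eta\tau$ for some absolute $\eta\in(0,1)$. Terms with $j-\mu<\eta\tau$ contribute at most $\eta\tau$ to this sum. So do terms with $j-\mu>\tau/\eta$, because the variance is $\tau^2$. Thus the interval $[\mu+\eta\tau,\mu+\tau/\eta]$ has mass at least $2\eta^2$, and contains a point with $q_j\ge c/\tau$. The same holds to the left of $\mu$. Unimodality gives (ii). □

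### §4.3. The spread of the number of heads

**Theorem 10** (*Spread*). *Fix $p\in(1/2,1)$. There are $c,C>0$ such that, for every $n\ge2$ and every symmetric, state-inclusive $g$, the maximiser on $\mathbb E_{n,p}$ satisfies*
$$cW\le1+\tau\le CW.$$

**Proof:** Put $T=1+\tau$.

We first prove the upper bound. As $W\ge1/\sqrt2$, we may assume that $\tau$, and hence $n$, is large. By Lemma 9 there is an integer $b\asymp\tau$ such that $q_j\asymp1/\tau$ for $|j-k|\le3b$. Concavity of $\log q_j$ gives $\log(q_{j+1}/q_j)=O(1/\tau)$ for $|j-k|\le b$. Since $\tau^2\le n$, equations (3) and (4) yield
$$r_j=\theta+O(1/\tau)\qquad(|j-k|\le b).\tag{9}$$

Apply (5) with $i=k+b$ and $j=k-b$. The left side is at least $-C/\tau$. The first argument of $\chi$ is $-\theta b+O(1)\le-\theta b/2$. The second is $\theta b-\log\tau+O(1)\ge\theta b/2$. Hence
$$\Delta(\theta b/2)\le C/\tau.$$
With this $C$, the number $w=\min\{\theta b/2,\ \tau/C,\ \tau\}$ satisfies $w\le\sqrt n$ and $w\Delta(w)\le1$. So $W\ge c\tau$, as required.

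For the lower bound, suppose that $W\ge AT$, where $A$ is large. The constants below do not depend on $A$. Since $W\le\sqrt n$, we have $n\ge A^2T^2$.

Let $j$ be a mode of $q$ and let $D=\lceil e/q^*\rceil\le CT$. Let $i<j$ be the largest index with $q_i\le q^*/e$. As in the proof of Lemma 9, $j-i\le D$. Both indices are within $CT$ of $k$, so for large $A$ they lie in $[0,n-2]$ and (4) applies. We have $q_{i+1}\ge c/T$. Log-concavity gives $\log(q_{i+1}/q_i)\ge1/D$, while $\log(q_{j+1}/q_j)\le0$. Therefore
$$\min\{r_i,\theta+1\}\ge\theta+\frac1D-\frac{CT}n,\qquad r_j\le\theta+\frac{CT}n.$$
Now $T/n\le1/(A^2T)$, so for large $A$ the left side of (5) is at least $c/T$. Both arguments of $\chi$ have absolute value at most $CT\le W$. So the right side is at most
$$\Delta(W)\le1/W\le1/(AT).$$
For sufficiently large $A$ this is a contradiction. □

The same comparison tells us exactly when the dependence disappears altogether.

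**Theorem 11** (*Merging with independence*). *Fix $p\in(1/2,1)$. For each $n$, let $g_n$ be symmetric and state-inclusive, with associated function $\Delta_n$. On $\mathbb E_{n,p}$, we have $\|P_{g_n}-P_\Omega\|\to0$ if and only if*
$$\sqrt n\,\Delta_n(R\sqrt n)\to0\quad\text{for every }R>0.\tag{10}$$

**Proof:** Put $v_j=\log\big(f_j/(p^j(1-p)^{n-j})\big)$. This is a concave sequence with increments $r_j-\theta$. We use the de Moivre-Laplace theorem, which implies in particular that the binomial probabilities are of order $n^{-1/2}$ on each window $|j-k|\le R\sqrt n$.

Suppose that $\|P_{g_n}-P_\Omega\|\to0$, and fix $R$. There are numbers $\eta_n\to0$ such that $|v_j|\le\eta_n$ for all but $o(\sqrt n)$ of the indices with $|j-k|\le5R\sqrt n$. On each side of the window $|j-k|\le2R\sqrt n$, choose two such indices at least $R\sqrt n$ apart. Concavity gives
$$r_j=\theta+o(n^{-1/2})\qquad(|j-k|\le R\sqrt n),$$
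uniformly in $j$. Hence $v_j=o(1)$ and $\log q_j=O_R(\log n)$ on this window. Apply (5) with $i=k+b$, $j=k-b$ and $b=\lfloor R\sqrt n\rfloor-1$. As in the previous proof, we obtain $\Delta_n(\theta b/2)=o(n^{-1/2})$. Since $R$ is arbitrary, (10) follows.

Conversely, assume (10). Then $W=\sqrt n$ for large $n$, so $\tau\asymp\sqrt n$ by Theorem 10. Lemma 9 and (9) give
$$q_k\asymp q_{k+1}\asymp n^{-1/2},\qquad r_k=\theta+O(n^{-1/2}).$$
Fix $R$ and put $\delta_n=\Delta_n((\theta+2)R\sqrt n)=o(n^{-1/2})$. Let $n$ be large. For $k<j\le k+R\sqrt n$, inequality (5) with $i=k$, together with (2), gives $r_ke^{-\delta_n}\le r_j\le r_k$.

For $k-R\sqrt n\le i<k$, we show by downward induction that
$$r_k\le r_i\le r_ke^{\delta_n}<\theta+1.$$
The induction hypothesis places $\log(Mf_{i+1})$ between $\log q_k-(\theta+1)R\sqrt n$ and $\log q_k$. So (5) with $j=k$ gives $\min\{r_i,\theta+1\}\le r_ke^{\delta_n}$. As the right side is less than $\theta+1$, the claim follows.

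Thus $r_j=r_k+o(n^{-1/2})$ uniformly on every window. Writing $x_j=(j-np)/\sigma$, we have on every window
$$v_j=\alpha_n+\beta_nx_j+o(1),$$
where $\alpha_n=v_k$ and $\beta_n=\sigma(r_k-\theta)$ are bounded. Let $(\alpha,\beta)$ be a limit point of $(\alpha_n,\beta_n)$. Under $P_{g_n}$, the variable $x_J$ has mean 0 and variance at most 1. It follows that $e^{\alpha+\beta x}$ times the standard normal density is a probability density with mean 0. This forces $\alpha=\beta=0$. So $v_j\to0$ uniformly on every window, and Chebyshev's inequality gives $\|P_{g_n}-P_\Omega\|\to0$. □

### §4.4. A phase transition

For the labelling weightings of Example 2, everything is governed by
$$s=\log(m/M),$$
which compares the number of labels with the number of sequences having $\lfloor np\rfloor$ heads. We allow $m$ to depend on $n$, and write $x_+=\max\{x,0\}$.

**Corollary 12.** *Fix $p\in(1/2,1)$. For $g^m$ on $\mathbb E_{n,p}$, uniformly in $n,m\ge2$,*
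$$1+\tau\asymp\min\{\sqrt n,\ 1+s_+\}.$$
*Moreover, $\|P_{g^m}-P_\Omega\|\to0$ as $n\to\infty$ if and only if $s/\sqrt n\to\infty$.*

**Proof:** For $g^m$, the set $S$ contains each state of $\Omega\setminus\{\omega,\omega'\}$ independently with probability $1/m$. In the proof of Lemma 8 we therefore have $\mathsf EZ_j\le1/m$. Also $Y$ is binomial, so that $\mathsf Et^Y\le e^{-(1-t)\mathsf EY}$. These were the only properties of $S$ used there. So Lemma 8, and with it Theorems 10 and 11, hold with $\kappa$ replaced by the constant $1/m$.

After this replacement, $\chi(u)=-\log(1+e^{-u-s})$. In particular $\chi'(u)\ge1/2$ for $u\le-s$. Hence
$$\Delta(w)\le e^{w-s},\qquad\Delta(s_++2)\ge1.$$
The first inequality gives $W\ge\min\{\sqrt n,s_+/2\}$, and the second gives $W\le s_++2$. Together with $1/\sqrt2\le W\le\sqrt n$, this proves the first claim. The same two inequalities show that (10) holds if and only if $s/\sqrt n\to\infty$. □

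We have $\log M=nh(p)+O(\log n)$, where $h$ is binary entropy. For a *given* source, the behaviour of random labelling is well known to change at the entropy rate, with corrections on the scale $\sqrt n$ (see Hayashi, 2008; Merhav, 2015). In Corollary 12 the source itself is being chosen, and below the threshold it acquires bounded fluctuations. We can identify these exactly.

**Proposition 13.** *Fix $p\in(1/2,1)$, and let $n\to\infty$ with $m/M\to0$. The distribution of $J$ under the maximiser $P_{g^m}$ on $\mathbb E_{n,p}$ is within $o(1)$, in total variation, of the distribution on $\mathbb Z$ proportional to*
$$(j-c_n)_+\Big(\frac{1-p}p\Big)^j,$$
*where $c_n$ is the unique real number for which this distribution has mean $np$.*

**Proof:** The mean of the displayed distribution is continuous in $c_n$. It is strictly increasing, because likelihood ratios are monotone, and it increases by 1 when $c_n$ does. So $c_n$ is well defined.

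By Corollary 12, $\tau$ is bounded. Every subsequence therefore has a further subsequence along which $np-k\to\alpha$ and $q_{k+i}\to\bar q_i$ for all $i\in\mathbb Z$, where $\bar q$ is a probability distribution with mean $\alpha$. Along it,
$$Mf_{k+i}\to\varphi_i:=e^{\theta i}\bar q_i,\qquad mf_{k+i}\to0.$$
It suffices to show that $\varphi_i$ is proportional to $(i-c)_+$ for some $c$.

Put $\Lambda_n=(e^\lambda-1)M/m$, with $\lambda$ as in (6). Apply Jensen's inequality to the first expression in (6), using convexity in $Z_j$ for a lower bound and concavity of the logarithm for an upper bound. This gives
$$\frac{M(f_{j+1}-f_j)}{1+mf_j}\le\Lambda_n\le M(f_{j+1}-f_j)\,\mathsf E\frac1{mf_j+mZ_j}.\tag{11}$$

Let $j=k+i$ with $\varphi_i>0$. We claim that the expectation in (11) has upper limit at most 1. For a fixed integer $R$, the states with $|J-k|\le R$ make a contribution to $mZ_j$ whose mean tends to $\sum_{|l|\le R}\bar q_l$ and whose variance is at most $mf_{k+R}\to0$. So $\Pr(mZ_j<1-\eta)\to0$ for every $\eta>0$. Moreover, $Z_j\ge f_jY$ with $Y$ binomial with parameters $N_j-1$ and $1/m$. Hence
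$$\mathsf E\frac1{(mf_j+mZ_j)^2}\le\frac1{(mf_j)^2}\,\mathsf E\frac2{(1+Y)(2+Y)}\le\frac2{q_j^2},$$
which is bounded. The claim follows by uniform integrability.

By (11), $\Lambda_n$ tends to a limit $\Lambda$, and $\varphi_{i+1}-\varphi_i\le\Lambda$ for all $i$, with equality whenever $\varphi_i>0$. The sequence $\varphi$ is non-negative, non-decreasing and non-zero, and it tends to 0 as $i\to-\infty$. So $\Lambda>0$, and there is a least $i_0$ with $\varphi_{i_0}>0$. Since $\varphi_{i_0}\le\Lambda$, we have $\varphi_i=\Lambda(i-c)_+$ with $c=i_0-\varphi_{i_0}/\Lambda$. □

**Example 14** (*Proposition entropy*). Take $m=2$ and $p=2/3$, and let $n$ run through the multiples of 3. Then $c_n=2n/3-3$, and the probability of $2n/3-3+i$ heads tends to $i\,2^{-i-1}$ for each $i\ge1$.

| Number of heads, less $2n/3$ | $\le-3$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $\ge3$ |
|---|---|---|---|---|---|---|---|
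| Limit for proposition entropy | $0$ | $1/4$ | $1/4$ | $3/16$ | $1/8$ | $5/64$ | $7/64$ |
| Limit for standard entropy | $1/2$ | $0$ | $0$ | $0$ | $0$ | $0$ | $1/2$ |

In a long sequence of tosses, the proposition entropy maximiser is all but certain that the number of heads will fall no more than two short of its expectation.

## §5 Refined weightings and standard entropy

The proposition weighting is not refined. In this section we show that refinement excludes the behaviour of Example 14, and that it limits disagreement with standard maximum entropy on any closed convex evidence.

### §5.1. A uniform bound

The reason is that a large cell can be split in very many ways, and a refined weighting must give each of them at least the weight of the original partition.

**Lemma 15** (*Small cells*). *If $g$ is refined, then $\mathsf E|\pi(\omega)|\le n+1$ for every state $\omega$.*

**Proof:** Put $K=|\pi(\omega)|$. Consider the pairs $(\pi,\pi')$ in which $\pi'$ results from splitting $\pi(\omega)$ into two non-empty parts. Each $\pi$ occurs in $2^{K-1}-1$ pairs. Each $\pi'$ occurs in at most $N-1$ pairs, since $\pi$ is recovered by merging $\pi'(\omega)$ with another cell. Summing $g(\pi)\le g(\pi')$ over the pairs gives
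$$\mathsf E(2^{K-1}-1)\le N-1.$$
By Jensen's inequality, $2^{\mathsf EK-1}\le N=2^n$. □

For $P\in\mathbb P$, let
$$a(P)=\frac1N\Big(\sum_\omega\sqrt{P(\omega)}\Big)^2\in(0,1].$$
This is the squared Hellinger affinity between $P$ and the equivocator $P_=$. It is small when $P$ concentrates on a small fraction of the states.

**Lemma 16.** *If $g$ is refined, then $0\le H(P)-H_g(P)\le\log(1+n)$ for all $P\in\mathbb P$. If $g$ is also symmetric, then $H(P)-H_g(P)\le\log(1+n\,a(P))$.*

**Proof:** By the chain rule,
$$H(P)-H_g(P)=\mathsf E\sum_{F\in\pi}P(F)\,H(P(\cdot\mid F))\ge0,$$
where null cells are omitted. Jensen's inequality gives $H(Q)\le\log\big(\sum_\omega\sqrt{Q(\omega)}\big)^2$ for every $Q$. Applying this within each cell, and then using Jensen's inequality again,
$$H(P)-H_g(P)\le\log\ \mathsf E\sum_{F\in\pi}\Big(\sum_{\omega\in F}\sqrt{P(\omega)}\Big)^2.$$
By Cauchy-Schwarz and Lemma 15, the expectation is at most $\sum_\omega P(\omega)\,\mathsf E|\pi(\omega)|\le n+1$.

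If $g$ is symmetric, any two distinct states share a cell with the same probability $\rho$, and Lemma 15 gives $\rho\le n/(N-1)$. Expanding the squares, the expectation equals $1+\rho\,(Na(P)-1)$. This is at most $1+n\,a(P)$, since $a(P)\le1$. □

**Theorem 17** (*Robustness of standard maximum entropy*). *Let $\mathbb E\subseteq\mathbb P$ be non-empty, closed and convex, and let $g$ be refined. Put $\varepsilon=\log(1+n)$. Then*
$$d(P_g,P_\Omega)\le\varepsilon\qquad\text{and}\qquad\sup_{P\in\mathbb E}S_g(P,P_\Omega)\le\inf_B\sup_{P\in\mathbb E}S_g(P,B)+\varepsilon,$$
*where $B$ ranges over the normalised belief functions. If $g$ is also symmetric, both inequalities hold with $\varepsilon=\log(1+n\,a(P_\Omega))$.*

**Proof:** We use the inequality of Topsøe (1979): for every $P\in\mathbb E$,
$$H(P)+d(P,P_\Omega)=-\sum_\omega P(\omega)\log P_\Omega(\omega)\le H(P_\Omega).\tag{12}$$
By Lemma 16 and the definition of $P_g$,
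$$H(P_g)\ge H_g(P_g)\ge H_g(P_\Omega)\ge H(P_\Omega)-\varepsilon.$$
Taking $P=P_g$ in (12) proves the first claim.

Since $P_\Omega(\pi(\omega))\ge P_\Omega(\omega)$, inequality (12) also gives, for every $P\in\mathbb E$,
$$S_g(P,P_\Omega)=-\mathsf E\sum_\omega P(\omega)\log P_\Omega(\pi(\omega))\le H(P_\Omega)\le H_g(P_\Omega)+\varepsilon.$$
On the other hand, the log sum inequality on each partition gives $S_g(P_\Omega,B)\ge H_g(P_\Omega)$ for every normalised $B$. As $P_\Omega\in\mathbb E$, the second claim follows. □

Thus, along any sequence of problems with $n\,a(P_\Omega)\to0$, the maximisers of all symmetric refined weightings merge with the standard maximiser, uniformly in the weighting. The coin is such a case.

**Corollary 18.** *On $\mathbb E_{n,p}$, every symmetric refined $g$ satisfies*
$$d(P_g,P_\Omega)\le n\Big(\tfrac12+\sqrt{p(1-p)}\Big)^n.$$

**Proof:** Here $a(P_\Omega)=2^{-n}\big(\sqrt p+\sqrt{1-p}\big)^{2n}$. Apply Theorem 17 and $\log(1+x)\le x$. □

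For $p=2/3$ and $n=1000$, the bound is below $10^{-9}$.

### §5.2. Sharpness

Partition entropy attains the bound on divergence to leading order, across the range in which that bound is large.

**Theorem 19.** *There are absolute constants $C$ and $L_0$ with the following property. For all integers $n,L$ with $L_0\le L\le n/4$, there is a closed line segment $\mathbb E\subseteq\mathbb P$ such that*
$$n\,a(P_\Omega)\le L+2\qquad\text{and}\qquad d(P_{g_\Pi},P_\Omega)\ge\log L-C\sqrt{\log L}.$$
*In particular, the supremum of $d(P_g,P_\Omega)$ over refined $g$ and non-empty closed convex $\mathbb E$ is $\log n+O(\sqrt{\log n})$.*

**Proof:** Constants in this proof are absolute. Choose disjoint sets of states $U$, $V$ and $\{\omega_0\}$, with $|U|=\lfloor N/n\rfloor$ and $|V|=L|U|$. Let $Q_U$ and $Q_V$ be uniform on $U$ and $V$, and let $\delta$ be the point mass at $\omega_0$. Put $z=\sqrt{\log L}$ and $\eta=z/n$, and define
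$$Q=(1-\eta)Q_V+\eta\delta,\qquad P^t=(1-t)Q_U+tQ,\qquad\mathbb E=\{P^t:0\le t\le1\}.$$
Every $P^t$ is supported on at most $(L+1)N/n+1$ states. So $n\,a(P^t)\le L+2$, by Cauchy-Schwarz.

Consider first standard entropy. Since $Q_U$ and $Q$ have disjoint supports,
$$H(P^t)=h(t)+(1-t)\log|U|+tH(Q).$$
At the maximum, $(1-t)/t=|U|e^{-H(Q)}$. Now $H(Q)\ge(1-\eta)\log|V|\ge\log|U|+\log L-z$. Hence
$$P_\Omega(U)\le e^z/L.\tag{13}$$

Next represent $g_\Pi$ by a random number $m$ of labels, as in Example 2. The ratio of the probabilities of $m+1$ and $m$ labels is
$$\frac{(1+1/m)^N}{m+1}\le \frac{e^{N/m}}m,$$
which is at most $1/2$ for $m\ge4N/n$. So $\mathsf Em\le C|U|$. A partition by $m$ labels has entropy at most $\log m$. Lemma 16 therefore gives, for large $n$,
$$\mathsf E\log m\ge H_{g_\Pi}(P_=)\ge\log N-\log(n+1)\ge n/2.$$

Given $m$, two states drawn independently from $Q_U$ receive the same label with probability at most $1/m+1/|U|$. The entropy of a distribution is at least minus the logarithm of its collision probability. By Jensen's inequality,
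$$H_{g_\Pi}(Q_U)\ge-\mathsf E\log\Big(\frac1m+\frac1{|U|}\Big)\ge\mathsf E\log m-\frac{\mathsf Em}{|U|}\ge\mathsf E\log m-C.$$
On the other hand, conditioning on whether the state is $\omega_0$ gives
$$H_{g_\Pi}(P^t)\le\log2+(1-t\eta)\,\mathsf E\log m.$$
The maximising $t$ must therefore satisfy $t\eta\,\mathsf E\log m\le C$, so that $t\le C/z$. Thus
$$P_{g_\Pi}(U)\ge1-C/z.\tag{14}$$

Divergence does not increase when we pass to the partition $\{U,\Omega\setminus U\}$. By (13) and (14),
$$d(P_{g_\Pi},P_\Omega)\ge P_{g_\Pi}(U)\log\frac1{P_\Omega(U)}-\log2\ge\Big(1-\frac Cz\Big)(z^2-z)-\log2\ge z^2-C'z.$$
For the final claim, take $L=\lfloor n/4\rfloor$ and use Theorem 17. □

## §6 Discussion

### §6.1. Summary

Given only the common bias of a sequence of tosses, every inclusive symmetric weighting leads to negative dependence. The strength of the effect is governed by the weight on cells that occupy about a fraction $1/M$ of the states. The two principal examples of Landes and Williamson lie at opposite extremes. Partition entropy is exponentially close to independence, while proposition entropy confines the number of heads to a window of bounded width.

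Two qualifications attach to the word 'fallacy'. First, the evidence $\mathbb E_{n,p}$ does not assert that the tosses are independent, so the agent contradicts nothing that she knows. The complaint is that her weighting supplies a dependence on which her evidence is silent. Second, the conditional probabilities in Theorem 4 are ratios of her present degrees of belief, and so fix the prices of called-off bets. We have not assumed that she updates by conditionalisation. The results of §4 concern unconditional beliefs alone.

### §6.2. The choice of weighting

Example 14 gives a reason to exclude the proposition weighting from the appropriate weightings. It is hard to regard near-certainty about the number of heads, to within a few tosses, as equivocal. Proposition 6 shows that inclusiveness alone constrains belief very little.

Theorem 17 gives a positive reason for adopting the standard maximiser. Landes and Williamson (2013, Theorem 39) obtain it as a limit, using weightings that concentrate on the partition into states. Theorem 17 applies to each refined weighting as it stands. An agent who accepts symmetry and refinement, but cannot decide on a weighting, can adopt $P_\Omega$ at a cost of at most $\log(1+n\,a(P_\Omega))$ in worst-case expected loss, whichever weighting is correct. When $a(P_\Omega)$ is much smaller than $1/n$, the choice of weighting hardly affects her beliefs at all. Equations (13) and (14) show that this can fail when $a(P_\Omega)$ is only $O(1/n)$.

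### §6.3. Questions for further research

Theorem 10 determines the spread only up to constants, and we have identified the limiting distribution only in the regimes of Theorem 11 and Proposition 13. It would be of interest to describe all the limits that symmetric weightings can produce. A second question is what survives of §4 when the tosses have different chances: Lemma 3 still applies, but exchangeability is lost. Finally, we do not know whether the error term in Theorem 19 can be replaced by a constant.

## References

Hayashi, M. (2008). Second-order asymptotics in fixed-length source coding and intrinsic randomness. *IEEE Transactions on Information Theory*, 54(10):4619–4637.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30.

Landes, J. and Williamson, J. (2013). Objective Bayesianism and the maximum entropy principle. *Entropy*, 15(9):3528–3591. Results are cited by their numbers in the draft of September 3, 2013.

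Merhav, N. (2015). Statistical physics of random binning. *IEEE Transactions on Information Theory*, 61(5). arXiv:1411.3857.

Paris, J. B. and Vencovská, A. (1990). A note on the inevitability of maximum entropy. *International Journal of Approximate Reasoning*, 4(3):183–223.

Pemantle, R. (2000). Towards a theory of negative dependence. *Journal of Mathematical Physics*, 41(3):1371–1390.

Pressé, S., Ghosh, K., Lee, J., and Dill, K. A. (2013). Nonadditive entropies yield probability distributions with biases not warranted by the data. *Physical Review Letters*, 111:180604.

Rabin, M. (2002). Inference by believers in the law of small numbers. *Quarterly Journal of Economics*, 117(3):775–816.

Shore, J. E. and Johnson, R. W. (1980). Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy. *IEEE Transactions on Information Theory*, 26(1):26–37.

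Stam, A. J. (1983). Generation of a random partition of a finite set by an urn model. *Journal of Combinatorial Theory, Series A*, 35(2):231–240.

Topsøe, F. (1979). Information theoretical optimization techniques. *Kybernetika*, 15(1):8–27.

Tversky, A. and Kahneman, D. (1971). Belief in the law of small numbers. *Psychological Bulletin*, 76(2):105–110.
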